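# An oracle principle for node-specific M-estimators in networks, and its failure under jumps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference in network models with a parameter for each node rests on an oracle principle: estimating all nodes jointly is asymptotically equivalent to estimating each node with the others known. We study this principle for global minimizers of non-convex, non-smooth criteria. We assume independent dyads, bounded parameters and losses, and a smooth mean criterion that grows quadratically away from the truth. Let $p$ be the number of nodes and $D$ the effective sample size per node. For Lipschitz losses with continuously distributed kinks, and $D\ge p^{\epsilon}$, the principle holds at all nodes simultaneously with remainder $(\log p/D)^{3/4}$. This gives node-wise inference for the two-way heterogeneity model of dynamic networks with any fixed number of lags. For losses of maximum score type, which jump as a function of the sum of two node parameters, the principle is false whenever $D\to\infty$. The joint estimator keeps the cube-root rate in mean square but does not have the Kim–Pollard limit. It is in fact strictly more accurate than the oracle M-estimator: the ratio of their curvature-weighted squared errors is asymptotically between $3/5$ and a constant smaller than one.

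**Keywords**: Cube-root asymptotics, Dynamic networks, Gaussian comparison, Node heterogeneity, Uniform deviation bound

## 1 Introduction

The members of a network differ in how readily they form ties and in how long they keep them. A standard way to describe this is to give node $i$ its own parameter $\theta_i$, and to minimize a criterion
$$L(\theta)=\sum_{1\le i<j\le p}l_{i,j}(\theta_i,\theta_j).\tag{1.1}$$
Examples are the $\beta$-model [6], the Bradley–Terry model [24], and the two-way heterogeneity model (TWHM) of Jiang, Leng, Yan, Yao and Yu [17], in which each node has a static and a dynamic parameter.

The limit theorems for such models share one message. To first order, the joint estimator of $\theta_i$ equals the *oracle estimator*, which minimizes (1.1) over $\theta_i$ with all other nodes fixed at their true values. We call this the oracle principle. It underlies the results of [24, 28, 12] and the expansions for two-way panels in [11]. Those arguments, like the uniform consistency theory in [14], use convexity and smoothness. Results for smooth non-convex criteria include [20, 21, 18]. For quantile factor models, [7] obtains average rates for the unsmoothed estimator and normality for a smoothed one. Maximum score estimation under multiway dependence is studied in [8], for a parameter of fixed dimension.

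One aim of [17] was to carry the classical theory of M-estimators [26] over to the general form (1.1). That paper proves a local deviation bound for losses with controlled derivatives of every order. It deduces error bounds for a local maximum likelihood estimator (MLE), and leaves inference and higher lags open. The classical theory has two main limit theorems: asymptotic normality for Lipschitz losses, and the cube-root theorem of Kim and Pollard [19] for losses with jumps. We show that the first extends to (1.1) and the second does not. Our contributions are as follows.

- For non-convex Lipschitz losses with continuously distributed kinks, every global minimizer has a Bahadur representation uniformly over the nodes, at any polynomial level of sparsity (Theorem 2). This yields node-wise normality of the global MLE for TWHM with $k$ lags, from as few as $k+1$ snapshots.

- For Kim–Pollard losses that depend on $\theta_i+\theta_j$, the oracle principle fails (Theorem 3). The joint estimator has a smaller curvature-weighted squared error than the oracle estimator, by a factor bounded away from one. This holds in every fixed dimension, for heterogeneous dyads, and however slowly the sample size per node diverges. To our knowledge the phenomenon is new.

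- The second result follows from a strict comparison inequality for Gaussian criteria (Theorem 5), which is of independent interest.

All these results assume independent dyads, a bounded parameter set and the conditions of Section 3. It is known that estimating a nuisance parameter can reduce the variance of an inefficient estimator [15]. That effect comes from the linear term of an expansion. Ours has a different source, since it disappears when a linear expansion exists.

Section 2 presents two dynamic network models, one of each type. Section 3 states the main results, and Section 4 the two probabilistic bounds behind them. Section 5 concludes. All proofs are in Appendix A.

## 2 Two Heterogeneity Models

Let $X^t_{i,j}\in\{0,1\}$ indicate a tie between nodes $i<j$ at time $t$. The number $n\ge1$ of observed transitions is fixed, and $p\to\infty$. A known scale $\rho=\rho_p\in(0,1]$ governs sparsity, and $D=p\rho$. The first model is the lag-$k$ extension suggested in [17].

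**Definition 1 (TWHM with $k$ lags).** Let $\theta_i=(\beta_{i,0},\dots,\beta_{i,k})^\top$ and $\alpha_r=e^{\beta_{i,r}+\beta_{j,r}}$. The dyads are independent stationary processes with
$$X^t_{i,j}=I(\varepsilon^t_{i,j}=0)+\sum_{r=1}^kX^{t-r}_{i,j}I(\varepsilon^t_{i,j}=r).$$
The innovations are independent and take the values $-1,0,1,\dots,k$ with probabilities proportional to $1,\rho\alpha_0,\alpha_1,\dots,\alpha_k$. The loss $l_{i,j}$ is the negative log-likelihood of $X^1_{i,j},\dots,X^n_{i,j}$ given the $k$ preceding values.

For $k=1$ this is the model of [17], with the common level of the static parameters absorbed into $\rho$. Its loss is smooth but not convex. The second model keeps both kinds of heterogeneity and leaves the link function unspecified.

**Definition 2 (Threshold model).** Let $\theta_i=(\beta_{i,0},\beta_{i,1})^\top$ and
$$X^t_{i,j}=I\big\{Z^t_{i,j}+\beta_{i,0}+\beta_{j,0}+(\beta_{i,1}+\beta_{j,1})X^{t-1}_{i,j}+\varepsilon^t_{i,j}\ge0\big\}.$$
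The initial states, the observed covariates $Z^t_{i,j}$ and the errors $\varepsilon^t_{i,j}$ are all independent. The following hold uniformly over dyads.

- $P(X^0_{i,j}=1)$ is bounded away from 0 and 1.
- The covariates have a fixed positive density $f$, with $f,f',f''$ bounded.
- The errors have unknown distribution functions $F_{i,j}$, with $F_{i,j}(0)=1/2$, $F'_{i,j}(0)$ bounded away from zero, and $F'_{i,j},F''_{i,j}$ bounded.

Each dyad is recorded independently with probability $\rho$. For a recorded dyad, $l_{i,j}$ counts the times $t\le n$ at which the displayed rule, with the error set to zero, mispredicts $X^t_{i,j}$. Otherwise $l_{i,j}=0$.

Minimizing this loss gives a network version of Manski's maximum score estimator [22].

## 3 Parameter Estimation

We first fix notation. Let $\Theta\subset\mathbb R^d$ be a fixed closed cube, and let $\theta^*\in\Theta^p$ be the true parameter. We write $|\cdot|$ for the Euclidean norm in fixed dimensions and $\|\cdot\|$ for that on $\mathbb R^{pd}$. Also $\|u\|_\infty=\max_i|u_i|$ and $\|u\|_1=\sum_i|u_i|$. For a function or set-valued map $g$, ${\rm osc}(g,B)$ is the diameter of the set of its values on $B$. Suprema and minimizers are assumed measurable.

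The $l_{i,j}$ are independent random functions on $\Theta^2$, and $l_{j,i}(t,s)=l_{i,j}(s,t)$. We assume the following for a constant $K\ge1$.

**(A1)** Each $\theta_i^*$ is at distance at least $1/K$ from the boundary of $\Theta$, and $EL(\theta)-EL(\theta^*)\ge K^{-1}D\|\theta-\theta^*\|^2$ on $\Theta^p$.

**(A2)** The gradient of $El_{i,j}$ vanishes at $(\theta^*_i,\theta^*_j)$. Its Hessian is bounded by $K\rho$ and is $K\rho$-Lipschitz.

**(A3)** For closed $B\subset\Theta^2$, ${\rm osc}(l_{i,j},B)\le K$ and $E\,{\rm osc}(l_{i,j},B)\le K\rho\,{\rm diam}(B)$.

These conditions require neither convexity nor continuity of the losses. Let $V=\nabla^2EL(\theta^*)$, with $d\times d$ blocks $V_{i,j}$. Positive constants $c,C$ may change from line to line. They depend only on $d$, $\Theta$ and the fixed quantities in the conditions.

### 3.1 Joint and oracle estimation

Let $\hat\theta$ be any global minimizer of $L$ over $\Theta^p$. Let $\hat\theta^{\,o}_i$ be any global minimizer of $s\mapsto\sum_{j\ne i}l_{i,j}(s,\theta_j^*)$ over $\Theta$. We assume that both exist, as they do in Section 2. The vector $\hat\theta^{\,o}$ minimizes a criterion of the form (1.1), with losses
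$$l^o_{i,j}(s,t)=l_{i,j}(s,\theta_j^*)+l_{i,j}(\theta_i^*,t).\tag{3.1}$$
These losses satisfy (A1)–(A3) with a larger $K$. A standard chaining argument gives a preliminary rate.

**Theorem 1.** Let (A1)–(A3) hold and $D\to\infty$. With probability tending to one, $p^{-1}\|\hat\theta-\theta^*\|^2\le CD^{-2/3}$. The same holds for $\hat\theta^{\,o}$.

Going further is difficult because the equation for node $i$ is evaluated at the estimates of its neighbours. These depend on the same data, and their errors are as large as the error of node $i$. Without smoothness there is no sample Hessian with which to control their effect. The outcome depends on whether the loss has kinks or jumps.

### 3.2 Losses with kinks

Write $\partial l_{i,j}$ for the Clarke generalized gradient [9].

**(B)** Each $l_{i,j}$ is Lipschitz on a neighbourhood of $\Theta^2$, with constant $Y_{i,j}\le K$ and $EY_{i,j}\le K\rho$. For closed $B\subset\Theta^2$, $E\,{\rm osc}(\partial l_{i,j},B)\le K\rho\,{\rm diam}(B)$.

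Besides smooth losses, this allows quantile losses and truncated absolute or quadratic losses, for errors with bounded densities. It implies that $l_{i,j}$ is almost surely differentiable at any fixed point. We may therefore define the score $S_i=\nabla_{\theta_i}L(\theta^*)$.

**Theorem 2.** Let (A1), (A2) and (B) hold, and let $D\ge p^\epsilon$ for a fixed $\epsilon>0$. For large $p$, with probability at least $1-1/p$,
$$\max_i\big|\hat\theta_i-\theta_i^*+V_{i,i}^{-1}S_i\big|+\|\hat\theta-\hat\theta^{\,o}\|_\infty\le C\Big(\frac{\log p}{D}\Big)^{3/4},$$
and $\|\hat\theta-\theta^*\|_\infty\le C(\log p/D)^{1/2}$.

The exponent $3/4$ is the one familiar from a single sample quantile [2]. The remainder is $o(D^{-1/2})$, so the oracle principle holds at all nodes at once.

**Proposition 1.** Suppose that the $\theta_i^*$ stay a fixed distance inside $\Theta$. Then the model of Definition 1 satisfies (A1)–(A3) and (B). The model of Definition 2 satisfies (A1)–(A3) and condition (C) below.

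**Corollary 1.** Consider Definition 1, with $\theta^*$ as in Proposition 1 and $\rho\ge p^{-1+\epsilon}$. For any fixed set of nodes, the global MLE over $\Theta^p$ makes the vectors $V_{i,i}^{1/2}(\hat\theta_i-\theta_i^*)$ asymptotically independent and standard normal. Here $V_{i,i}$ is the Fisher information of the conditional likelihood for $\theta_i$ when all other nodes are known.

For fixed $n$, the results of [17] concern one lag, a local MLE, and densities above roughly $p^{-1/4}$. On the other hand, they allow $n$ and the range of the parameters to grow, which we do not.

### 3.3 Losses with jumps

**(C)** We have $l_{i,j}(s,t)-l_{i,j}(\theta^*_i,\theta^*_j)=m_{i,j}(s+t-\theta_i^*-\theta_j^*)$, where
$$\Big|E\{m_{i,j}(x)-m_{i,j}(y)\}^2-\rho\,|x-y|_{i,j}\Big|\le K\rho(|x|+|y|)^2,\qquad|x|_{i,j}=\int|w^\top x|\,\nu_{i,j}(dw).$$
The $\nu_{i,j}$ are measures on the unit sphere with mass at most $K$. They satisfy $\nu_{i,j}\ge K^{-1}\nu_0$ for a fixed probability measure $\nu_0$ whose support spans $\mathbb R^d$.

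This is the local variance structure of [19], produced by jumps across randomly placed surfaces. Put
$$|t|_i=\frac1p\sum_{j\ne i}|t|_{i,j},\qquad q_i(t)=\frac{t^\top V_{i,i}t}{2D},\qquad\mathcal R(\theta)=\frac1p\sum_iq_i(\theta_i-\theta_i^*).$$
Thus $\mathcal R$ is the mean squared error weighted by curvature. For scalar parameters with equal curvatures it is a multiple of the ordinary mean squared error.

The *variogram* of a centred process $W$ is $E\{W(t)-W(t')\}^2$. Let $W_i$ be a continuous centred Gaussian process with $W_i(0)=0$ and variogram $|t-t'|_i$. Let $\tau_i$ be the maximizer of $W_i-q_i$. Its law is the Kim–Pollard limit for node $i$, which is a scaled Chernoff law when $d=1$.

**Theorem 3.** Let (A1)–(A3) and (C) hold, and let $D\to\infty$. Then
$$D^{2/3}\mathcal R(\hat\theta^{\,o})=\frac1p\sum_iEq_i(\tau_i)+o_P(1),\qquad c\le Eq_i(\tau_i)\le C.$$
There is a constant $c_0>0$ such that, for every $\epsilon>0$, with probability tending to one,
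$$\frac35-\epsilon\ \le\ \frac{\mathcal R(\hat\theta)}{\mathcal R(\hat\theta^{\,o})}\ \le\ 1-c_0 .$$

**Corollary 2.** Under the conditions of Theorem 3, let $\mathrm d_i$ be the bounded Lipschitz distance between the laws of $D^{1/3}(\hat\theta_i-\theta_i^*)$ and $\tau_i$. Then $\liminf p^{-1}\sum_i\mathrm d_i>0$.

In the threshold model, therefore, supplying the maximum score estimator with the true parameters of all other nodes increases its error. The classical limit law is wrong for a positive fraction of the nodes.

The reason is as follows. By self-similarity, the squared error is proportional to the amount of noise that the criterion has fitted. The two oracles at the ends of a dyad each fit its noise separately, while the joint estimator can fit it only once, through $\theta_i+\theta_j$. Under (B) the noise is locally linear, and the two amounts agree. Under (C) the joint estimator fits strictly less.

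## 4 A Uniform Deviation Bound and a Strict Gaussian Comparison

Write $\Delta(u)=(L-EL)(\theta^*+u)-(L-EL)(\theta^*)$. Let $[u]_\delta$ round each coordinate of $u$ towards zero to a multiple of $\delta$. Throughout, $u$ is restricted so that $\theta^*+u\in\Theta^p$.

**Theorem 4.** Let (A3) hold, $D\ge2$ and $D^{-1}\le\delta\le R\le2\,{\rm diam}(\Theta)$. With probability at least $1-Ce^{-p}$, for all $\|u\|\le R\sqrt p$,
$$|\Delta(u)-\Delta([u]_\delta)|\le Cp\big\{\sqrt{D\delta\log(eR/\delta)}+\log^2D\big\},\qquad|\Delta(u)|\le Cp\big\{\sqrt{DR}+\log^2D\big\}.$$

Unlike the bound of [17], this uses no derivatives. Together with the Lindeberg method, in the form used for spin glasses and graph cuts [4, 10], it reduces Theorem 3 to a Gaussian problem.

Let $W_{i,j}$, $i<j$, be independent continuous centred Gaussian processes that vanish at zero and have variograms $|t-t'|_{i,j}$. For $h\in(\mathbb R^d)^p$ define
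$$N(h)=\frac1{\sqrt p}\sum_{i<j}W_{i,j}(h_i+h_j),\qquad Q_0(h)=\sum_iq_i(h_i).$$
For a quadratic form $Q$, put $\mathcal E(Q)=E\sup_h\{N(h)-Q(h)\}$. Put $e_i=E\sup_t\{W_i(t)-q_i(t)\}$.

**Theorem 5.** Let the $\nu_{i,j}$ be as in (C), and let the eigenvalues of the $q_i$ lie between two positive constants. Then $c\le e_i\le C$, and there is $c_1>0$ such that, for large $p$,
$$\Big(\frac35-o(1)\Big)\sum_ie_i\ \le\ \mathcal E(Q_0)\ \le\ (1-c_1)\sum_ie_i .$$

The bound $\mathcal E(Q_0)\le\sum_ie_i$ follows at once from the triangle inequality and the Sudakov–Fernique inequality. The difficulty is the fixed gap $c_1$.

The process $N$ resembles the energy of a mean-field spin glass, for which $\sum_ie_i$ would be the replica-symmetric prediction. Our proof is inspired by the replica symmetry breaking bounds of Guerra [13] and Toninelli [25]. Those bounds rely on a convexity property of the covariance, which we do not use. The lower bound adapts the sequential construction of [1]. The identity $e_i=3Eq_i(\tau_i)$ used below is known for $d=1$ [16].

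## 5 Summary and Discussion

Under the stated conditions, the oracle principle needs neither convexity nor differentiability, but it does not survive jumps. With jumps, the interaction between nodes changes the limiting error at first order and reduces it. This comparison is with the oracle M-estimator for the same loss. It is not a claim of optimality among all estimators.

Several questions remain. Our constant $c_0$ is not explicit, and we have not shown that the ratio in Theorem 3 converges. For homogeneous dyads we expect its limit, and the law that replaces Chernoff's, to be given by a formula of Parisi type. Theorem 3 concerns averages over nodes, and a sharp uniform rate under jumps is open. We have also not treated common unknown parameters or the computation of global minimizers.

## Appendix A Technical proofs

We regard $L$ and $l_{i,j}$ as functions of $u=\theta-\theta^*$, subtract their values at zero, and put $\hat u=\hat\theta-\theta^*$. By (A1) and (A2),
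$$cD\,I\preceq V\preceq CD\,I,\qquad|V_{i,j}|\le C\rho\quad(i\ne j).\tag{A.1}$$
The proofs of Theorems 4 and 5 do not use Theorems 1–3.

### A.1 Some technical lemmas

**Lemma 1 (Bernstein; see [3]).** Let $\xi_k$ be independent, with $|\xi_k|\le b$ and $\sum E\xi_k^2\le v$. With probability at least $1-2e^{-x}$, we have $|\sum(\xi_k-E\xi_k)|\le C(\sqrt{vx}+bx)$. If the $\xi_k$ are nonnegative, then with the same probability $\sum\xi_k\le2\sum E\xi_k+Cbx$.

**Lemma 2 (Sudakov–Fernique with drift [27, 5]).** Let $X,X'$ be centred Gaussian processes on a countable set, and let the variogram of $X$ be at most that of $X'$. Then $E\sup(X+g)\le E\sup(X'+g)$ for every deterministic function $g$.

**Lemma 3.** Let $Q,Q'$ be quadratic forms with eigenvalues in $[c,C]$, and let $h^*$ maximize $N-Q$.

1. $\mathcal E(\lambda Q)=\lambda^{-1/3}\mathcal E(Q)$ for $\lambda>0$.
2. $\mathcal E(Q)$, $E\|h^*\|^2$ and ${\rm Var}\sup(N-Q)$ are at most $Cp$. The variance bound also holds for the maximum over any finite set containing zero.
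3. If the Frobenius norm of $Q-Q'$ is at most $C$, then $|\mathcal E(Q)-\mathcal E(Q')|\le Cp^{3/4}$.
4. $E\sup(\lambda W_i-q_i)=\lambda^{4/3}e_i$ for $\lambda\ge0$. Moreover $e_i=3Eq_i(\tau_i)\le C$ and $Eq_i(\tau_i)^2\le C$.

*Proof.* Part 1 holds because $N(a\,\cdot)$ has the law of $\sqrt a\,N$.

For part 2, the variogram of $N$ is at most $C\|h-h'\|_1$. Lemma 2, applied with a sum of $pd$ independent two-sided Brownian motions, gives $\mathcal E(Q)\le Cp$. The same bound for $Q/2$ shows that $h^*$ exists. A maximizer $h$ over any set containing zero has $N(h)\ge Q(h)$, so $Q(h)\le2\sup(N-Q/2)$ and $E\|h\|^2\le Cp$. On a finite set, the Gaussian Poincaré inequality bounds the variance of the maximum by the expected value of ${\rm Var}N(\cdot)$ at the maximizer. This is at most $CE\|h\|_1\le Cp$. Increasing finite sets and Fatou's lemma give the bound for the supremum.

For part 3 we use the tilt symmetry of [23]. Take a unit vector $a$ and put $G(s)=\sup_h\{N(h)-Q(h)+sa^\top h\}$ and $h_s=sQ^{-1}a/2$. Since $N$ has stationary increments, $G(s)-Q(h_s)-N(h_s)$ has the law of $G(0)$. For $s=\pm p^{1/4}$, part 2 therefore gives $E\{G(s)-G(0)\}^2\le Cp$. As $sa^\top h^*\le G(s)-G(0)$, we obtain $E(a^\top h^*)^2\le C\sqrt p$.

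Thus $\Sigma=Eh^*h^{*\top}$ has operator norm at most $C\sqrt p$ and trace at most $Cp$. Its Frobenius norm is then at most $Cp^{3/4}$. Evaluating $N-Q'$ at $h^*$ gives
$$\mathcal E(Q')\ge\mathcal E(Q)-{\rm tr}\{(Q'-Q)\Sigma\}\ge\mathcal E(Q)-Cp^{3/4}.$$
Exchanging $Q$ and $Q'$ proves part 3.

The scaling identity and the bounds in part 4 follow as in parts 1 and 2, using $q_i(\tau_i)\le2\sup(W_i-q_i/2)$. Finally, $\lambda^{-1/3}e_i\ge e_i+(1-\lambda)Eq_i(\tau_i)$ for all $\lambda>0$, with equality at $\lambda=1$. Equating derivatives there gives $e_i=3Eq_i(\tau_i)$. ∎

### A.2 Proof of Proposition 1

In both models it suffices for (A1) to show
$$El_{i,j}(u_i,u_j)\ge c\rho|u_i+u_j|^2,\tag{A.2}$$
because $\sum_{i<j}|u_i+u_j|^2\ge(p-2)\|u\|^2$. Inequality (A.2) also makes the gradient in (A2) vanish.

*Definition 1.* The stationary mean is $\rho\alpha_0/(1+\rho\alpha_0)$, so the observed path is nonzero with probability at most $C\rho$. On the zero path, each term of the loss is $\log\{1+\rho\alpha_0/(1+\sum_{r\ge1}\alpha_r)\}$, whose first three derivatives are $O(\rho)$. On any other path, each term is a difference of two log-sum-exp functions, whose derivatives are bounded. This gives (A3), (B) and the bounds in (A2).

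For (A.2), put $\phi_r=\alpha_r/(1+\rho\alpha_0+\sum_{s\ge1}\alpha_s)$. Whatever the past, the next value is zero with probability at least $c$ and one with probability at least $c\rho$. So the initial history is zero with probability at least $c$. It has a single one, at lag $r$, with probability at least $c\rho$. The corresponding transition probabilities are $\rho\phi_0$ and $\rho\phi_0+\phi_r$.

The Kullback–Leibler divergence between Bernoulli laws is at least $(\sqrt\pi-\sqrt{\pi^*})^2$. The first transition alone therefore gives $El_{i,j}\ge c\rho\sum_r(\phi_r-\phi_r^*)^2$. Finally,
$$\log\alpha_r=\log\phi_r-\log\Big(1-\rho\phi_0-\sum_{s\ge1}\phi_s\Big),$$
and the arguments of both logarithms are bounded below. This proves (A.2).

*Definition 2.* Put $w_t=(1,X^{t-1}_{i,j})^\top$ and $\mu_t=w_t^\top(\theta_i^*+\theta_j^*)$. On a recorded dyad,
$$m_{i,j}(x)=\sum_t(1-2X^t_{i,j})\big[I\{Z^t_{i,j}+\mu_t+w_t^\top x\ge0\}-I\{Z^t_{i,j}+\mu_t\ge0\}\big].$$
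Hence
$$Em_{i,j}(x)=\rho\sum_tE\int_0^{w_t^\top x}\{2F_{i,j}(s)-1\}f(-s-\mu_t)\,ds.$$
This gives (A2). On bounded sets each integral is at least $c(w_t^\top x)^2$. Both values of $w_1$ have probability at least $c$, so (A.2) holds.

The $t$-th term varies on $B$ only if $Z^t_{i,j}$ falls in an interval, determined by the past, of length $C\,{\rm diam}(B)$. This gives (A3). It also shows that products of increments at different times have mean $O(|x-y|^2)$. The squared increment at time $t$ has mean $E\{|w_t^\top(x-y)|f(-\mu_t)\}+O\{(|x|+|y|)^2\}$. So (C) holds, with $\nu_0$ uniform on the directions of $(1,0)$ and $(1,1)$. ∎

### A.3 Proof of Theorem 1

Apply Theorem 4 to the $O(\log D)$ admissible radii $R=2^kD^{-1/3}$, $k\ge0$. If $R/2<\|\hat u\|/\sqrt p\le R$, then $L(\hat u)\le0$ and (A1) give $DR^2\le C(\sqrt{DR}+\log^2D)$. This forces $R\le CD^{-1/3}$. The same argument applies to (3.1). ∎

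### A.4 Proofs of Theorem 2 and Corollary 1

Put $a=(\log p/D)^{1/2}$ and $z_i=-V_{i,i}^{-1}S_i$. Let $\psi_{i,j}(s,t)$ denote the $s$-block of an arbitrary element of $\partial l_{i,j}(s,t)$. Let $\Omega_{i,j}(s,t;y)$ be the oscillation of $\partial l_{i,j}$ over the part of the domain within distance $y$ of $(s,t)$.

**Step 1: a good event.** Fix a constant $C_1$. With probability at least $1-1/(2p)$, the following hold for all values of their arguments and all selections of gradients. Only the constants in (e) and (f) depend on $C_1$.

(a) $\|z\|_\infty\le Ca$ and $|\sum_{j\ne i}V_{i,j}z_j|\le C\log p$.

(b) $|\Delta(u)|\le C(\sqrt{pD\log p}\,\|u\|+p\log p)$ and $|\sum_j\{\psi_{i,j}(s,0)-E\psi_{i,j}(s,0)\}|\le CDa$.

(c) $\sum_j\Omega_{i,j}(s,\zeta_j;y)\le CDy$, for $\zeta\in\{0,z\}$ and $y\ge a^2$.

(d) For node sets $T'\subset T$,
$$\sum_{i\in T'}\sum_{j\in T\setminus\{i\}}\Omega_{i,j}(s_i,t_j;y_j)\le C\Big(\rho|T'|\sum_{j\in T}y_j+|T|\log p\Big).$$

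(e) $\sum_i|\sum_j\psi_{i,j}(u_i,u_j)-S_i-(Vu)_i|\le CpDa^{3/2}$, for $\|u\|_\infty\le C_1a$.

(f) $|\sum_j\psi_{i,j}(s,z_j)-S_i-V_{i,i}s|\le CDa^{3/2}$, for $|s|\le C_1a$.

Each is obtained from Lemma 1 and a union bound over a grid of mesh $p^{-3}$, grouping terms that belong to the same dyad. To pass from the grid to all points, we use three facts: $L$ is Lipschitz, oscillations increase with the set, and a difference of two gradients is bounded by an oscillation. Sums of oscillations over grid cells are themselves bounded by Lemma 1. The details follow.

In (a), $S_i$ has variance $O(D)$. The second sum consists of $O(p^2)$ independent centred terms of size $O(1/p)$.

In (b), the variances are $O(D\|u\|^2)$ and $O(D)$. Take $x=Cp\log p$ and $x=C\log p$, respectively.

In (d), there are at most $e^{Cm\log p}$ discretized configurations with $|T|=m$. Take $x=Cm\log p$ and sum over $m$.

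For (c) and (f), let $z_j^{(i)}$ be $z_j$ with the term of the dyad $\{i,j\}$ deleted. Then $|z_j-z_j^{(i)}|\le C/D$, and $(z_j^{(i)})_{j\ne i}$ is independent of all losses involving node $i$. Conditioning on it gives (c), since $Dy\ge\log p$. By (c), replacing $z_j$ by $z_j^{(i)}$ in (f) costs $CDa^2$. The conditional mean of $\sum_j\{\psi_{i,j}(s,z_j^{(i)})-\psi_{i,j}(0,0)\}$ is $V_{i,i}s+O(Da^2)$, by (A2) and (a). Its conditional variance is $O(Da)$. Since $\sqrt{Da\log p}=Da^{3/2}$, this proves (f).

For (e), bound the left side by a maximum over $2^{pd}$ sign vectors. Each signed sum has mean $O(pDa^2)$ by (A2), and variance $O(pDa)$. Take $x=Cp\log p$.

**Step 2: from averages to maxima.** Work on this event. Let $b\ge a^{3/2}$ and $\zeta\in\{0,z\}$. We claim that nonnegative numbers satisfying
$$\sum_iy_i\le Cpb,\qquad y_i\le Cb+\frac CD\sup_s\sum_j\Omega_{i,j}(s,\zeta_j;y_j)\tag{A.3}$$
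also satisfy $\max_iy_i\le Cb$.

Let $T_k=\{i:y_i>A^kb\}$ for $k\ge0$, where $A$ is a large constant. By (c), the indices $j\notin T_k$ contribute at most $CDA^kb$ to the sum in (A.3). So each $i\in T_{k+1}$ has a point $s_i$ with
$$\sum_{j\in T_k\setminus\{i\}}\Omega_{i,j}(s_i,\zeta_j;y_j)\ge cDA^{k+1}b .$$
Summing over $i$ and applying (d) gives
$$cDA^{k+1}b\,|T_{k+1}|\le C\big(Db\,|T_{k+1}|+|T_k|\log p\big).$$
For large $A$ it follows that $|T_{k+1}|\le|T_k|\log p/(Db)\le a^{1/2}|T_k|\le p^{-\epsilon/5}|T_k|$. Thus $T_k$ is empty for $k>5/\epsilon$, which proves the claim.

**Step 3: the uniform rate.** By (A1), (b) and $L(\hat u)\le0$, we have $\|\hat u\|\le Ca\sqrt p$. Hence $\|\hat u\|_1\le Cpa$. Resetting node $i$ to zero cannot decrease $L$, so for a suitable selection of gradients
$$0\ge\int_0^1\hat u_i^\top\sum_j\psi_{i,j}(v\hat u_i,\hat u_j)\,dv\ge\frac DK|\hat u_i|^2-|\hat u_i|\Big\{CDa+\sup_s\sum_j\Omega_{i,j}(s,0;|\hat u_j|)\Big\}.$$
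In the second inequality we replaced $\hat u_j$ by zero, used (b), and applied (A1) to a vector supported on node $i$. Thus (A.3) holds with $y_i=|\hat u_i|$, $\zeta=0$ and $b=a$. We conclude that $\|\hat u\|_\infty\le C_1a$. Only (b)–(d) were used, so this determines $C_1$.

**Step 4: the expansion.** The minimizer is now an interior point. By Fermat's rule and the sum rule for generalized gradients [9], some selection satisfies $\sum_j\psi_{i,j}(\hat u_i,\hat u_j)=0$ for all $i$. Then (e) and (a) give
$$\|V(\hat u-z)\|_1\le CpDa^{3/2}.$$

Suppose that $\|Vx\|_\infty\le1$. By (A.1), $\|x\|\le C\sqrt p/D$, so $|\sum_{j\ne i}V_{i,j}x_j|\le C$ and $|x_i|\le C/D$. By symmetry and duality, $V^{-1}$ also has norm at most $C/D$ for $\|\cdot\|_1$. Therefore $y_i=|\hat u_i-z_i|$ satisfies $\sum_iy_i\le Cpa^{3/2}$.

The equation for node $i$ and (f) give
$$|V_{i,i}(\hat u_i-z_i)|\le CDa^{3/2}+\sum_j\Omega_{i,j}(\hat u_i,z_j;y_j).$$
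So (A.3) holds with $\zeta=z$ and $b=a^{3/2}$, and $\|\hat u-z\|_\infty\le Ca^{3/2}$. The losses (3.1) satisfy (B) and have the same $S_i$ and $V_{i,i}$. The same expansion therefore holds for $\hat\theta^{\,o}$, which proves Theorem 2.

For Corollary 1, the information identity gives ${\rm Var}(S_i)=V_{i,i}\succeq cD\,I$. Each $S_i$ is a sum of bounded independent centred terms, and two nodes share only one dyad. The Lindeberg central limit theorem and Theorem 2 complete the proof. ∎

### A.5 Proofs of Theorem 3 and Corollary 2

Put $r=D^{-1/3}$ and
$$\Xi(h)=-r\Delta(rh),\qquad\Lambda(h)=r\,EL(rh),\qquad Q(h)=h^\top Vh/(2D).$$
Then $\hat h=\hat u/r$ maximizes $\Xi-\Lambda$. Both $\Lambda$ and $Q$ are at least $\|h\|^2/K$. Their Hessians have diagonal blocks $O(1)$ and off-diagonal blocks $O(1/p)$.

Fix $\lambda\in(-1/2,1/2)$ so small that $|\lambda|Q_0(h)\le\|h\|^2/(2K)$. By Theorem 1 and Lemma 3, we can fix $R\ge1$ so that the ball $\mathcal B=\{\|h\|\le R\sqrt p\}$ has two properties. It contains $\hat h$ with probability tending to one, and it contains the maximizer of $N-Q$ with probability at least $1/2$.

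**Step 1: reduction to a finite grid.** Let $\mathcal G=\{t\in\delta\mathbb Z^d:|t|\le H\}$. Given $\epsilon>0$, we claim that $\delta$ and $H$ can be fixed so that, with probability tending to one,
$$\sup_{\mathcal B}(\Xi-\Lambda+\lambda Q_0)\le\max_{\mathcal G^p}(\Xi-\Lambda+\lambda Q_0)+\epsilon p.\tag{A.4}$$

Write $J=\log(eR/\delta)$. First replace $h\in\mathcal B$ by $h'=[h]_\delta$. By Theorem 4 this changes $\Xi$ by at most $Cp\sqrt{\delta J}+o(p)$. It changes $\Lambda$ and $Q_0$ by at most $CR\delta p$.

Next write $h'=h''+b$, where $b$ consists of the blocks with $|h_i'|>H$. Then $h''\in\mathcal G^p$ and $\|b\|_1\le R^2p/H$. By (A3), $\Xi(h')-\Xi(h'')$ has variance at most $C\|b\|_1$ and summands bounded by $Cr$. There are at most $e^{CpJ}$ points $h'$. By Lemma 1, this difference is uniformly at most $CpR\sqrt{J/H}+o(p)$.

Since $h''$ and $b$ involve disjoint sets of nodes, only off-diagonal Hessian blocks enter the mixed difference
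$$|\Lambda(h')-\Lambda(h'')-\Lambda(b)|\le Cp^{-1}\|h''\|_1\|b\|_1\le CR^3p/H .$$
Also $Q_0(h')=Q_0(h'')+Q_0(b)$ and $\Lambda(b)\ge\lambda Q_0(b)$. Choosing $\delta$ small and then $H$ large proves (A.4). The same proof, with Gaussian tail bounds in place of Lemma 1, gives (A.4) with $(N,Q)$ in place of $(\Xi,\Lambda)$.

**Step 2: Gaussian replacement.** We claim that, for fixed $\mathcal G$,
$$\max_{\mathcal G^p}(\Xi-\Lambda+\lambda Q_0)=E\max_{\mathcal G^p}(N-Q+\lambda Q_0)+o_P(p).\tag{A.5}$$
On $\mathcal G^p$, (A2) gives $\Lambda=Q+O(rp)$. There we also have $\Xi(h)=\sum_{i<j}\xi_{i,j}(h_i+h_j)$, where
$$\xi_{i,j}(x)=-r\{m_{i,j}(rx)-Em_{i,j}(rx)\},\qquad x\in\mathcal G+\mathcal G.$$
These are independent centred vectors of fixed dimension, bounded by $Cr$. By (C) and polarization, their covariances differ from those of $p^{-1/2}W_{i,j}$ by $O(r/p+p^{-2})$. Their third absolute moments are therefore $O(r/p)$.

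Replace the maximum by $\beta^{-1}\log\sum_h\exp(\beta\,\cdot)$, at a cost of at most $p\beta^{-1}\log|\mathcal G|$. As a function of a single $\xi_{i,j}$, this expression has its first three derivatives bounded in terms of $\beta$ and $\mathcal G$. Now replace the $\xi_{i,j}$ by $p^{-1/2}W_{i,j}$ one at a time. By Taylor's formula, the expectation changes in total by $O\{p^2(r/p+p^{-3/2})\}=o(p)$. Letting $\beta\to\infty$ after $p\to\infty$ shows that the expected maxima differ by $o(p)$. By the Efron–Stein inequality, the left side of (A.5) has variance $O(p)$. This proves (A.5).

**Step 3: from the optimal value to the error.** The Frobenius norm of $Q-Q_0$ is bounded. By (A.4), (A.5) and Lemma 3,
$$\sup_{\mathcal B}(\Xi-\Lambda+\lambda Q_0)\le\mathcal E(Q-\lambda Q_0)+o_P(p)=(1-\lambda)^{-1/3}\mathcal E(Q_0)+o_P(p).\tag{A.6}$$

The Gaussian form of (A.4), with $\lambda=0$, shows that $\sup(N-Q)\le\max_{\mathcal G^p}(N-Q)+\epsilon p$ with probability at least $1/3$. Both sides have variance $O(p)$, so the inequality holds for their means up to $O(\sqrt p)$. For large $D$ the set $\mathcal G^p$ is feasible. As $\epsilon$ is arbitrary, (A.5) and Lemma 3 yield
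$$(\Xi-\Lambda)(\hat h)\ge\mathcal E(Q_0)-o_P(p).$$
Evaluating (A.6) at $\hat h$ and subtracting gives
$$\lambda Q_0(\hat h)\le\{(1-\lambda)^{-1/3}-1\}\mathcal E(Q_0)+o_P(p).$$
Letting $\lambda\to0$ from both sides, we obtain
$$pD^{2/3}\mathcal R(\hat\theta)=Q_0(\hat h)=\tfrac13\mathcal E(Q_0)+o_P(p).\tag{A.7}$$

**Step 4: the oracle.** Steps 1–3 also apply to the losses $m_{i,j}(u_i)+m_{i,j}(u_j)$ of (3.1). For these $Q=Q_0$, so part 3 of Lemma 3 is not needed. The Gaussian process becomes
$$N^o(h)=\sum_ip^{-1/2}\sum_{j\ne i}W_{i,j}(h_i),\qquad W_{j,i}=W_{i,j},$$
for which parts 1 and 2 of Lemma 3 hold with the same proofs. Its $i$-th summand has the law of $W_i$, so $E\sup(N^o-Q_0)=\sum_ie_i$. Hence
$$pD^{2/3}\mathcal R(\hat\theta^{\,o})=\tfrac13\sum_ie_i+o_P(p).$$
Together with (A.7), part 4 of Lemma 3 and Theorem 5, this proves Theorem 3 with $c_0=c_1/2$.

For Corollary 2, put $f_i=\min(q_i,H)$. These functions are uniformly bounded and Lipschitz. By (A.7) and bounded convergence,
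$$p^{-1}\sum_iEf_i(\hat h_i)\le(1-c_1)\,p^{-1}\sum_iEq_i(\tau_i)+o(1).$$
By part 4 of Lemma 3, $Ef_i(\tau_i)\ge(1-c_1/2)Eq_i(\tau_i)$ for a large fixed $H$. So the average of $Ef_i(\tau_i)-Ef_i(\hat h_i)$ is bounded away from zero. ∎

### A.6 Proof of Theorem 4

Let $\delta_k=2^{-k}\delta$ and $J_k=\log(eR/\delta_k)$. Let $k_0$ be the first index with $\delta_{k_0}\le1/D$. Then $k_0$ and all $J_k$ with $k\le k_0$ are $O(\log D)$. By a volume comparison, $[u]_{\delta_k}$ takes at most $e^{CpJ_k}$ values on the ball.

The point $[u]_{\delta_{k+1}}$ determines $[u]_{\delta_k}$. By (A3), the increment of $\Delta$ between them has bounded summands and variance at most $CpD\delta_k$. Apply Lemma 1 with $x=CpJ_k+p+k$. Outside an event of probability $2e^{-p-k}$, all these increments are at most
$$Cp\big(\sqrt{D\delta_kJ_k}+J_k\big).$$
The sum over $k<k_0$ is at most $Cp(\sqrt{D\delta J_0}+\log^2D)$.

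On a cell of the last grid, $|\Delta(u)-\Delta([u]_{\delta_{k_0}})|$ is at most the sum of the oscillations of the $l_{i,j}$ plus the mean of that sum. The mean is at most $CpD\delta_{k_0}\le Cp$. By the second part of Lemma 1 and a union bound, the sum is at most $Cp\log D$ on every cell. This proves the first inequality.

For the second, take $\delta=R$. There are at most $e^{Cp}$ points $[u]_R$, and ${\rm Var}\,\Delta([u]_R)\le CD\|u\|_1\le CpDR$. One more application of Lemma 1 completes the proof. ∎

### A.7 Proof of Theorem 5

For the upper bound, we remove a fraction $\delta$ of one component of the noise at each node. This lowers the oracle value by order $\delta$ per node. We then show that $N$ is dominated by the weakened process together with corrections that cost only $o(\delta)$ per node.

**Step 1: weakening the oracle.** Put $\kappa^2=1/(2K)$ and
$$\phi(s)=\min\{\max(s,0),1\},\qquad\Phi(t)=\int\phi(w^\top t)\,\nu_0(dw)\in[0,1].$$
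Take a white noise on the product of the sphere and $\mathbb R$, with control measure $\nu_0(dw)\,ds$. Its integral of $I\{0<s\le w^\top t\}-I\{w^\top t<s\le0\}$ is a process with variogram $\int|w^\top(t-t')|\,\nu_0(dw)$. The mass that it gives to $\{0<s\le1\}$ is standard normal, and has covariance $\Phi(t)$ with this process. Since $p^{-1}\sum_{j\ne i}\nu_{i,j}\ge\kappa^2\nu_0$, we may therefore write
$$W_i=B_i+\kappa g_i\Phi,$$
where $g_i$ is standard normal and independent of the centred Gaussian process $B_i$. We take these independent over $i$.

The function $\Gamma_i(s)=E\sup(B_i+\kappa s\Phi-q_i)$ is convex, and $\Gamma_i(0)\le E\Gamma_i(g_i)=e_i\le C$. Evaluating at $t=0$ gives $\Gamma_i\ge0$. Evaluating at a fixed $t$ with $\Phi(t)>0$ gives $\Gamma_i(s)\ge cs-C$ for $s\ge0$. Consequently
$$\Gamma_i(s)+\Gamma_i(-s)-2\Gamma_i(0)\ge(c|s|-C)_+ ,$$
and so $e_i-\Gamma_i(0)\ge c$. In particular $e_i\ge c$.

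For $0<\delta\le1/2$ put $M_i=B_i+\kappa\sqrt{1-\delta}\,g_i\Phi-q_i$. By convexity of $\Gamma_i$,
$$E\sup M_i\le\sqrt{1-\delta}\,e_i+(1-\sqrt{1-\delta})\Gamma_i(0)\le e_i-c\delta.\tag{A.8}$$
From here on, $c$ and $C$ do not depend on $\delta$.

**Step 2: the deficit in the triangle inequality.** For configurations $h,h'$, put $\eta_i=h_i-h_i'$, $y_i=\Phi(h_i)$, $y_i'=\Phi(h_i')$ and $X=\sum_i(y_i-y_i')^2\le p$. The variogram of $N$ is
$$\gamma(h,h')=\frac1p\sum_{i<j}|\eta_i+\eta_j|_{i,j}\le\sum_i|\eta_i|_i.\tag{A.9}$$

For real $a,b$ of opposite signs, $|a|+|b|-|a+b|=2\min(|a|,|b|)$. The function $\phi$ is monotone and 1-Lipschitz, with values in $[0,1]$. So if $w^\top\eta_i$ and $w^\top\eta_j$ have opposite signs, the smaller of their absolute values is at least the product of the absolute increments of $\phi$. With $P_\pm(w)=\sum_i\{\phi(w^\top h_i)-\phi(w^\top h_i')\}_\pm$, this gives
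$$\sum_i|\eta_i|_i-\gamma(h,h')\ge\frac2{Kp}\int P_+P_-\,d\nu_0=\frac{\kappa^2}p\int\big\{(P_++P_-)^2-(P_+-P_-)^2\big\}\,d\nu_0 .$$
By Jensen's inequality, $\int(P_++P_-)^2d\nu_0\ge(\sum_i|y_i-y_i'|)^2\ge X^2$.

The functions $w\mapsto\phi(w^\top t)$ form a bounded VC-subgraph class. They are therefore totally bounded in $L^2(\nu_0)$ [26, Section 2.6], and so is their convex hull. Partition this hull into finitely many classes of diameter at most $\delta$. Their number does not depend on $p$. Let $k(h)$ be the class of $w\mapsto p^{-1}\sum_i\phi(w^\top h_i)$. If $k(h)=k(h')$, then $\int(P_+-P_-)^2d\nu_0\le\delta^2p^2$, and hence
$$\gamma(h,h')\le\sum_i|\eta_i|_i-\kappa^2\big(X^2/p-\delta^2p\big).\tag{A.10}$$

**Step 3: the comparison process.** Let $\ell=\delta^{0.55}$, and let $U$ be an independent uniform variable on $[0,1]$. Round $y\in[0,1]$ to $\bar y=\ell\lfloor y/\ell+U\rfloor$. Then $|y-\bar y|\le\ell$, and $\bar y$ takes at most $3/\ell$ values. Conditionally on $U$, define
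$$N'(h)=\sum_i\big\{B_i(h_i)+\kappa\sqrt{1-\delta}\,g_iy_i\big\}+\kappa\sqrt\delta\sum_ig_i'(y_i-\bar y_i)+\kappa\delta\sqrt p\,\zeta_{\bar y}+\kappa\sqrt p\,\zeta'_{k(h)} .$$
Here $\bar y=(\bar y_1,\dots,\bar y_p)$, and all the variables $g_i'$, $\zeta_{\bar y}$, $\zeta_k'$ are new independent standard normals. The variogram of $N'$ is
$$\sum_i|\eta_i|_i+\kappa^2\Big[-\delta X+\delta\sum_i(y_i-\bar y_i-y_i'+\bar y_i')^2+2\delta^2p\,I\{\bar y\ne\bar y'\}+2p\,I\{k(h)\ne k(h')\}\Big].$$
It dominates $\gamma$ in each of three cases.

- If $\bar y=\bar y'$, the first two terms in the bracket cancel, and (A.9) applies.
- If $k(h)\ne k(h')$, the bracket is nonnegative because $X\le p$, and (A.9) applies.
- Otherwise (A.10) applies, and it suffices that $\delta X\le X^2/p+\delta^2p$. This holds by the inequality of arithmetic and geometric means.

Lemma 2, applied on rational points, gives $\mathcal E(Q_0)\le E\sup(N'-Q_0)$. The terms in $g'_i$ contribute at most $Cp\sqrt\delta\,\ell$. The term in $\zeta'$ contributes at most $C_\delta\sqrt p$, where $C_\delta$ does not depend on $p$.

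For each rounded value $v$, let $G_i(v)=\sup M_i-\sup\{M_i(t):\overline{\Phi(t)}=v\}\ge0$. Bound the remaining maximum over $\bar y$ by $\beta^{-1}\log\sum_{\bar y}\exp(\beta\,\cdot)$. By Jensen's inequality, the expectation over the $\zeta_{\bar y}$ can be moved inside the logarithm, after which the sum factorizes over nodes. Therefore
$$\mathcal E(Q_0)\le\sum_i\Big\{E\sup M_i+\frac1\beta E\log\sum_ve^{-\beta G_i(v)}\Big\}+Cp\big(\beta\delta^2+\sqrt\delta\,\ell\big)+C_\delta\sqrt p.\tag{A.11}$$

**Step 4: distant near-ties are rare.** Let $b=\delta^{0.85}$ and $\ell'=\delta^{0.7}$. Let $\mathcal A$ be the event that some $t$ with $|\Phi(t)-\Phi(\tau_i)|\ge\ell'$ has $(W_i-q_i)(t)\ge\sup(W_i-q_i)-b$. Any such $t$ has $|t-\tau_i|_i\ge\kappa^2\ell'$.

Add to $W_i$ an independent copy multiplied by $s=b/(\kappa\sqrt{\ell'})$. Conditionally on $W_i$, the expected supremum does not decrease. On $\mathcal A$, comparing the values at $t$ and $\tau_i$ shows that it increases by at least $bE(g-1)_+$, where $g$ is standard normal. By part 4 of Lemma 3, the unconditional increase is $\{(1+s^2)^{2/3}-1\}e_i\le Cs^2$. Hence
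$$P(\mathcal A)\le Cs^2/b\le C\delta^{0.15}.$$

The law of $\sqrt{1-\delta}\,g_i$ has density at most 2 with respect to that of $g_i$. So the same bound holds with $M_i$ in place of $W_i-q_i$. Because of the random shift $U$, the value of $\Phi$ at the maximizer of $M_i$ lies within $\ell'$ of a rounding boundary with probability at most $2\ell'/\ell=2\delta^{0.15}$. Outside these two events, $G_i(v)\ge b$ for all but one $v$. With $\beta=\delta^{-0.95}$, we obtain
$$\frac1\beta E\log\sum_ve^{-\beta G_i(v)}\le\frac1\beta\Big\{C\delta^{0.15}\log\frac3\ell+\frac3\ell e^{-\beta b}\Big\}\le C\delta^{1.05}.$$

Also $\beta\delta^2=\sqrt\delta\,\ell=\delta^{1.05}$. Substituting these bounds and (A.8) into (A.11) gives
$$\mathcal E(Q_0)\le\sum_ie_i-p\big(c\delta-C\delta^{1.05}\big)+C_\delta\sqrt p .$$
Fix $\delta$ small and let $p\to\infty$. Since $\sum_ie_i\le Cp$, this proves the upper bound.

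**Step 5: the lower bound.** Order the nodes by independent uniform labels $U_i$, and write $j\prec i$ if $U_j<U_i$. In this order, choose $h_i$ to maximize
$$t\mapsto p^{-1/2}\sum_{j\prec i}W_{i,j}(t+h_j)-q_i(t).$$
The maxima add up to $N(h)-Q_0(h)$. The processes used at node $i$ are independent of all earlier choices. Conditionally on those choices and the labels, the random part is centred, with variogram $p^{-1}\sum_{j\prec i}|t-t'|_{i,j}$. Its expected maximum after subtracting $q_i$ is nonnegative.

Fix $\epsilon>0$. The norms $|\cdot|_{i,j}$ are uniformly equivalent to the Euclidean norm. By Hoeffding's inequality on a finite net of the unit sphere, this variogram is at least $(U_i-\epsilon)_+|t-t'|_i$ with probability tending to one, uniformly in $i$. On that event, Lemmas 2 and 3 bound the conditional expected maximum below by $(U_i-\epsilon)_+^{2/3}e_i$. Summing over $i$, letting $\epsilon\to0$ and using $EU_i^{2/3}=3/5$ completes the proof. ∎
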